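# The Limits of Chi-Squared and Kernel Two-Sample Tests on an Unknown Ahlfors Regular Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi-squared and kernel tests are often credited with adapting to the intrinsic dimension of the data. We determine how far this holds when the two distributions have $s$-Hölder densities with respect to an unknown Ahlfors regular measure of dimension $d_0$ in $[0,1]^d$, with separation measured in $L^2$ and $m$ observations in each sample. If $s\le1$ or $d_0>d-1$, the chi-squared test achieves the minimax rate $m^{-2s/(4s+d_0)}$. In the remaining case, $s>1$ and $d_0\le d-1$, its rate is $m^{-2/(4+d_0)}$, contrary to an assertion of Arias-Castro, Pelletier and Saligrama. Our main result is a lower bound, in that same case, for every test based on a single bounded deterministic kernel, even one that changes with $m$ and is calibrated by permutation. The best rate of such tests is $m^{-2/(4+d_0)}$ if $d_0<4$, $(m\sqrt{\log m})^{-1/4}$ if $d_0=4$, and $m^{-1/4}$ if $4<d_0<4s$. In these three regimes a kernel learned from the data achieves the polynomially faster minimax rate. For $d_0>4s$, a deterministic kernel achieves it.

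## 1 Introduction

We observe independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_m$ from $G$, and want to decide whether $F=G$. For $s$-Hölder densities on $[0,1]^d$, Arias-Castro, Pelletier and Saligrama [1], extending Ingster [10], show that the smallest detectable $L^2$ distance is of order $m^{-2s/(4s+d)}$. The chi-squared test achieves this rate for every $s$, although a histogram cannot exploit more than one derivative in estimation.

Section 4 of [1] turns to an unknown support of low dimension. It asserts that the guarantee for the chi-squared test holds with $d_0$ in place of $d$ if the densities are Hölder on the ambient cube and the support meets $O(\kappa^{d_0})$ bins of side $1/\kappa$. We show that this fails for $s>1$. When $d_0<4s$, it also cannot be repaired by replacing the bins with any kernel chosen in advance.

### 1.1 The literature

Kernel tests [5] achieve the minimax rate for smooth Lebesgue densities when the bandwidth is well chosen [13, 16]. Cheng and Xie [3] give power guarantees governed by the intrinsic dimension, for densities of smoothness at most two on a smooth manifold. Kim, Lee and Lei [12] obtain intrinsic-dimension guarantees for tests based on regression. Testing on manifolds in integral probability metrics is studied in [17, 18]. In regression, Gaussian kernel methods adapt to the box dimension of the support [7].

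The closest negative results are those of Balasubramanian, Li and Yuan [2] and Hagrass, Sriperumbudur and Li [6]. They fix a kernel, define smoothness through it, and show that the associated test is suboptimal. The exponent $1/4$ already appears in [2]. These results leave open whether another kernel, tuned to the sample size, would be optimal, as happens for Lebesgue densities. We fix the class of distributions and bound the performance of all kernels.

### 1.2 Two parallel sheets

Here is an informal account of the obstruction. Let the support consist of two parallel sheets at distance $\tau$, and let $f-g$ be the affine function equal to $\pm\tau$ on them. This function is smooth, and its $L^2$ norm is $\tau$. Yet it cancels exactly in a bin that contains equal parts of the two sheets.

A smooth isotropic kernel of bandwidth $b\ge\tau$ retains some signal, with a signal-to-noise ratio of order at most $m\tau^4b^{d_0/2-2}$. This is largest at $b=\tau$ when $d_0<4$, and at $b=1$ when $d_0>4$. A kernel aligned with the sheets does much better, but their orientation is unknown.

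### 1.3 Our contribution

For $s>1$ and $0<d_0\le d-1$, we obtain the following rates, with matching upper and lower bounds.

| | chi-squared tests | deterministic kernel tests | all tests |
|---|---|---|---|
| $d_0<4$ | $m^{-2/(4+d_0)}$ | $m^{-2/(4+d_0)}$ | $m^{-2s/(4s+d_0)}$ |
| $d_0=4$ | $m^{-1/4}$ | $(m\sqrt{\log m})^{-1/4}$ | $m^{-2s/(4s+d_0)}$ |
| $4<d_0<4s$ | $m^{-2/(4+d_0)}$ | $m^{-1/4}$ | $m^{-2s/(4s+d_0)}$ |
| $d_0>4s$ | $m^{-2/(4+d_0)}$ | $m^{-2s/(4s+d_0)}$ | $m^{-2s/(4s+d_0)}$ |

- *Chi-squared test.* The first column includes the multiscale test. The loss disappears if $s\le1$ or $d_0>d-1$.
- *Kernel tests.* The lower bound requires no smoothness, positive definiteness or translation invariance of the kernel. The critical value may be any function of the pooled sample.
- *Learned kernel.* For $d_0<4s$, the minimax rate is achieved by a kernel built from unlabeled observations.

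At $d_0=4s$ our bounds for the last two columns differ by a factor $\sqrt{\log m}$.

### 1.4 Notation

Positive constants $c,C$ may change from line to line and depend only on the parameters $(s,d,d_0,L,A)$ introduced below. We write $B(x,r)$ for a closed ball and $\|h\|_\nu$ for the norm of $L^2(\nu)$. A random sign is uniform on $\{-1,1\}$. Bins of side $1/\kappa$ are the cells of the regular partition of $[0,1]^d$, with boundaries assigned so that dyadic refinements are nested.

## 2 The two-sample problem on an unknown support

Let $0<d_0\le d$, not necessarily an integer. A probability measure $\nu$ with support $S\subset[0,1]^d$ is *regular* if
$$A^{-1}r^{d_0}\le\nu(B(x,r))\le Ar^{d_0},\qquad x\in S,\ 0<r\le1.$$
Every ball of radius $r$ then has mass at most $Cr^{d_0}$. By a packing argument, $S$ meets at most $C\kappa^{d_0}$ bins of side $1/\kappa$. Within a bin of side $2^{-j}$, it meets at most $C2^{(J-j)d_0}$ bins of side $2^{-J}$.

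We use the Hölder class $\mathcal H_s^d(L)$ of [1]. With $\lfloor s\rfloor$ the largest integer strictly below $s$, its members are the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\lfloor s\rfloor$ are bounded by $L$, the last being $(s-\lfloor s\rfloor)$-Hölder with constant $L$. Throughout, $L>1$, and $A$ exceeds a constant depending on $(d,d_0)$, so that the examples in Section 6 are regular.

### 2.1 Risk and minimax lower bound

The model is $F=f\nu$ and $G=g\nu$, where $\nu$ is regular and unknown, and $f,g\in\mathcal H_s^d(L)$ are probability densities with respect to $\nu$. The risk of a test $\phi$ is
$$R_\varepsilon(\phi)=\sup_{\nu,\ f=g}\mathbb E[\phi]+\sup_{\nu,\ \|f-g\|_\nu\ge\varepsilon}\mathbb E[1-\phi].$$
Tests may depend on $m$, $\varepsilon$ and $(s,d,d_0,L,A)$. A family of tests *has rate* $\varepsilon_m$ if the infimum of $R_\varepsilon$ over the family tends to $0$ when $\varepsilon/\varepsilon_m\to\infty$, and has lower limit at least $1/2$ when $\varepsilon/\varepsilon_m\to0$.

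Ingster's construction provides the benchmark.

**Proposition 1.** *If $\varepsilon=o(m^{-2s/(4s+d_0)})$, then $\inf_\phi R_\varepsilon(\phi)\to1$.*

## 3 The chi-squared test

The statistic of [1] is $\Gamma_\kappa=\sum_Q(M_Q-N_Q)^2$, where $M_Q$ and $N_Q$ count the two samples in a bin $Q$ of side $1/\kappa$.

More generally, a *bin test* fixes an integer $\kappa_1$ and uses the data only by recording which of the indexed observations share a bin, for each $\kappa\in\{\kappa_1,2\kappa_1,4\kappa_1,\dots\}$. This covers the normalized, unnormalized and multiscale chi-squared tests, with fixed or permutation critical values.

**Theorem 1.** *If $s\le1$ or $d_0>d-1$, bin tests have rate $m^{-2s/(4s+d_0)}$. If $s>1$ and $d_0\le d-1$, they have rate $m^{-2/(4+d_0)}$. In both cases the rate is achieved by a single statistic $\Gamma_\kappa$.*

For integer $d_0\le d-1$, the lower bound uses the uniform measure on two parallel $d_0$-dimensional cubes, with affine densities. This is a counterexample to the assertion recalled in the introduction.

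## 4 Kernel tests

For a bounded symmetric Borel function $\psi$ on $[0,1]^d\times[0,1]^d$, let
$$T_\psi=\frac1{m(m-1)}\sum_{i\ne j}\big[\psi(X_i,X_j)+\psi(Y_i,Y_j)\big]-\frac2{m^2}\sum_{i,j}\psi(X_i,Y_j).$$
A *kernel test* rejects when $T_\psi$ exceeds a critical value. The kernel is deterministic, but it and its bound may depend arbitrarily on $m$ and $\varepsilon$. The critical value may depend on the unordered pooled sample and on independent randomness.

This includes permutation tests based on a maximum mean discrepancy or on the energy distance. It also includes $\Gamma_\kappa$, which, given the pooled sample, is an increasing affine function of $T_\psi$ when $\psi$ is the indicator of sharing a bin.

Define
$$\varepsilon_m^{\rm ker}=\begin{cases}m^{-2/(4+d_0)},&d_0<4,\\ (m\sqrt{\log m})^{-1/4},&d_0=4,\\ m^{-1/4},&d_0>4.\end{cases}$$

**Theorem 2.** *Let $d_0\le d-1$ and $s>0$. If $\varepsilon=o(\varepsilon_m^{\rm ker})$, every sequence of kernel tests $\phi_m$ satisfies $\liminf R_\varepsilon(\phi_m)\ge1/2$.*

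For integer $d_0$, the support in the proof is a union of ten flat pieces. The densities are infinitely differentiable.

**Theorem 3.** *Let $d_0\le d-1$ and $s>1$. Kernel tests have rate $\varepsilon_m^{\rm ker}$ if $d_0<4s$, and rate $m^{-2s/(4s+d_0)}$ if $d_0>4s$. If $d_0=4s$, some kernel test has vanishing risk when $\varepsilon\gg m^{-1/4}\sqrt{\log m}$.*

*Remark 1 (Scope).* The difficult supports depend on $m$ and contain sheets at distance of order $\varepsilon$. Theorem 2 therefore says nothing about manifolds whose reach is bounded below. It also does not cover kernels that are random or selected from the data, or maxima over several kernels.

## 5 Adaptation to the unknown support

The limitation in Theorem 2 disappears when the kernel is allowed to depend on unlabeled data.

**Theorem 4.** *If $d_0<4s$, the family of all tests has rate $m^{-2s/(4s+d_0)}$. This rate is achieved by computing $T_{\hat\psi}$ on half of the data, with a kernel $\hat\psi$ built from unlabeled points of the other half.*

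The kernel whitens polynomial features within each bin, in the spirit of [6, 8]. The local covariance matrices can be arbitrarily ill conditioned, so we whiten only at points of bounded leverage. The remaining points are rare enough that the multiscale kernel used for Theorem 3 handles them at the minimax rate.

## 6 Proofs

By monotonicity of the risk, we may assume that $\varepsilon\to0$. In lower bounds, the null is $f=g=1$ and alternatives have the form $(f,g)=(1+h,1-h)$. In upper bounds, $h=f-g$.

For $d_0\le d-1$, fix a regular measure $\lambda$ of dimension $d_0$ on $[0,1]^{d-1}$. A product of self-similar Cantor measures will do, and for integer $d_0$ we take the uniform measure on an axis-parallel $d_0$-dimensional cube. Write points as $(u,z)\in[0,1]^{d-1}\times[0,1]$.

For an affine function $\theta$, the *double sheet* around $\theta$ is the law of
$$(U,\ \theta(U)+\sigma\tau),$$
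where $U\sim\lambda$ and $\sigma$ is an independent random sign. Suppose $|\nabla\theta|\le1$. A ball of radius $r$ centered at a point $(u,z)$ of the support has mass between $\frac12\lambda(B(u,r/2))$ and $\lambda(B(u,r))$. Thus double sheets, and equal mixtures of five of them, are regular uniformly in $\theta$ and $\tau$.

### 6.1 Proof of Proposition 1

Let $e_1,e_2,\dots$ be finitely many functions with disjoint supports, with $|e_i|\le1$ and $\int e_i\,d\nu=0$. Put $h_\omega=\sum_i\omega_ie_i$ for independent random signs $\omega_i$. As in [10], the likelihood ratio of the resulting mixture has second moment
$$\mathbb E\Big(1+\sum_i\omega_i\omega_i'\|e_i\|_\nu^2\Big)^{2m}\le\exp\Big(2m^2\sum_i\|e_i\|_\nu^4\Big).\tag{1}$$
If the exponent tends to zero, so does the total variation distance between the mixture and the null.

Fix a regular $\nu$, and take a number of order $r^{-d_0}$ of $4r$-separated points in its support. At each place a smooth nonnegative bump of radius $r$ and height $cr^s$, constant on the ball of radius $r/2$. Group the bumps in pairs, and let $e_i$ be the difference within the $i$th pair, weighted to have mean zero. By regularity the weights are of order one.

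For small $c$ we have $1\pm h_\omega\in\mathcal H_s^d(L)$. Also $\|h_\omega\|_\nu\asymp r^s$ and $\sum_i\|e_i\|_\nu^4\le Cr^{4s+d_0}$. Take $r=C\varepsilon^{1/s}$ and apply (1). ∎

### 6.2 Proof of Theorem 1

*Lower bound.* In view of Proposition 1, we need only treat $d_0\le d-1$. Take the double sheet at heights $\tau$ and $3\tau$, and let $h(u,z)=c(z-2\tau)$, with $c$ small and $2c\tau=\varepsilon$.

Let $\kappa_0$ be the smallest of $\kappa_1,2\kappa_1,\dots$ whose grid separates the two heights. Then $\kappa_0\ge1/(3\tau)$. Divide the support into columns according to the bin of side $1/\kappa_0$ containing $u$, and let $e_i$ be the restriction of $h$ to the $i$th column.

Exchanging the two sheets within a column does not affect which observations share a bin. Indeed, grids coarser than $\kappa_0$ do not distinguish the sheets, and each bin of the other grids lies in a single column. A bin test therefore has the same power against $h$ as against every $h_\omega$. Since
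$$\sum_i\|e_i\|_\nu^4\le C\varepsilon^4\kappa_0^{-d_0}\le C\varepsilon^{4+d_0},$$
the lower bound follows from (1).

*Upper bound.* We extend Lemma 3 of [1].

**Lemma 1.** *Suppose $s\le1$ or $d_0>d-1$. For regular $\nu$, $h\in\mathcal H_s^d(2L)$ and $\kappa\ge C$,*
$$\|h\|_\nu^2\le C\kappa^{d_0}\sum_Q\Big(\int_Qh\,d\nu\Big)^2+C\kappa^{-2s},$$
*where the sum is over bins of side $1/\kappa$.*

*Proof.* For $x\in S$, $r\le1$ and polynomials $P$ of degree at most $\lfloor s\rfloor$,
$$r\sup_{B(x,2r)}|\nabla P|\le C\sup_{S\cap B(x,r)}|P|.\tag{2}$$
This is trivial if $s\le1$. For $d_0>d-1$ it is a form of Markov's inequality [11], and we recall why the constant is uniform. If it were not, rescaling to the unit ball and passing to a subsequential limit would give a nonzero measure, assigning mass at most $Ct^{d_0}$ to balls of radius $t$, carried by the zero set of a nonzero polynomial. Such a set has Hausdorff dimension at most $d-1<d_0$, a contradiction.

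Let $r=M/\kappa$ for a large constant $M$, and take a maximal $r$-separated subset of $S$. For a point $x$ of this subset, let $P$ be the Taylor polynomial of $h$ at $x$. Let $y$ maximize $|P|$ on $S\cap B(x,r)$.

Some bin $Q$ meeting $B(y,1/\kappa)$ has $\nu(Q)\ge c\kappa^{-d_0}$. If $M$ is large enough, (2) gives $|P-P(y)|\le|P(y)|/2$ on $Q$. Hence $|P(y)|\le C\kappa^{d_0}|\int_Qh\,d\nu|+Cr^s$, and
$$\int_{B(x,r)}h^2d\nu\le C\kappa^{d_0}\Big(\int_Qh\,d\nu\Big)^2+C\kappa^{-2s-d_0}.$$
Sum over the at most $C\kappa^{d_0}$ centers. Each bin is used a bounded number of times. ∎

With $\kappa=\lceil C\varepsilon^{-1/s}\rceil$, Lemma 1 gives $\sum_Q(F(Q)-G(Q))^2\ge c\kappa^{-d_0}\varepsilon^2$. By [1, Corollary 1], if all bin probabilities are at most $\eta$, a test based on $\Gamma_\kappa$ has vanishing risk when this sum is $\gg\sqrt\eta/m$. Here $\eta=C\kappa^{-d_0}$, so $m\varepsilon^{2+d_0/(2s)}\to\infty$ suffices.

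If $s>1$ and $d_0\le d-1$, the densities are uniformly Lipschitz, and we apply this result with $s=1$. ∎

### 6.3 Proof of Theorem 2

We use five double sheets. Four of them are positioned to make the statistic nearly as noisy as it can be, which prevents the test from benefiting from a data-dependent critical value. The fifth carries the signal, and its position is found by averaging.

#### 6.3.1 Anticoncentration

We use two known facts about polynomials $P$ of degree at most two in independent random signs.

- Bonami's inequality: $\mathbb EP^4\le81(\mathbb EP^2)^2$ [15, Chapter 9].
- If $P$ has $r$ variables, the expected number of coordinates whose flip changes $\mathbb I\{P>0\}$ is at most $Cr^{3/4}$, with $C$ absolute [4, 9].

The link between sensitivity and anticoncentration is known; see [14]. We need a version for blocks of variables.

**Lemma 2.** *Let $a(y)=a_0+\sum_{i<j}a_{ij}y_iy_j$, with $y_i$ independent random signs. Suppose that each of $r$ disjoint index sets $I$ satisfies $\sum_{i<j;\ i,j\in I}a_{ij}^2\ge N^2>0$. Then $\mathbb P(|a|\le N/2)\le Cr^{-1/4}$.*

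*Proof.* Conditionally on the variables outside any one block, $\mathbb Ea^2\ge N^2$. By the Bonami and Paley–Zygmund inequalities, the conditional probability of $|a|>N/2$ is at least $1/144$. If $y^{(l)}$ denotes $y$ with the $l$th block resampled, it follows that
$$\frac r{144}\,\mathbb P(|a|\le N/2)\le\sum_{l=1}^r\mathbb P\big(|a(y)|\le N/2<|a(y^{(l)})|\big).$$
Generate $y$ by drawing two independent copies of each block and letting a random sign $z_l$ select one of them. Given everything but $z$, the function $a$ has degree at most two in $z$, and flipping $z_l$ resamples the $l$th block. The sensitivity bound for $a-N/2$ and $-a-N/2$ shows that the right side is at most $Cr^{3/4}$. ∎

#### 6.3.2 The support

Let $\tau=C\varepsilon$, with $C$ fixed below. Set $\rho=\tau^{d_0/2}$ if $d_0<4$, $\rho=\tau^2\sqrt{\log(1/\tau)}$ if $d_0=4$, and $\rho=\tau^2$ if $d_0>4$. The hypothesis gives $m\tau^2\rho\to0$, and hence $m\tau^4\to0$. We can therefore choose $p=p_m\in(0,1)$ with
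$$mp\to\infty,\qquad m^2p\tau^4\to0.\tag{3}$$

Identify an affine function on $\mathbb R^{d-1}$ with its $d$ coefficients, and let $\Theta=[-\frac1{50d},\frac1{50d}]^d$. For $(\theta_1,\dots,\theta_5)\in\Theta^5$, let $\nu$ be the equal mixture of the double sheets around $k/6+\theta_k$, for $k=1,\dots,5$. Once $\tau\le1/50$, the $k$th component lies in the slab $|z-k/6|\le1/25$.

Given the kernel $\psi$ of the test, define
$$K(x,x';y,y')=\psi(x,y)-\psi(x,y')-\psi(x',y)+\psi(x',y').$$
The function $\Phi(t)=\sup_{\Theta^5}\int\min(1,K^2/t^2)\,d\nu^4$ is nonincreasing and tends to $0$ at infinity. It is continuous on $(0,\infty)$, because $t^2\Phi(t)$ is nondecreasing. Let $t=\inf\{t'>0:\Phi(t')\le p\}$, which may be zero. Every configuration then satisfies
$$\nu^4(|K|>t)\le p,\qquad\int\min(K^2,t^2)\,d\nu^4\le pt^2,\tag{4}$$
and for some configuration the last integral is at least $pt^2/2$.

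Take that configuration. Any four points miss one of the five slabs. Thus there is a slab $k$ such that quadruples avoiding it contribute at least $pt^2/10$ to the integral. Freeze the other four components, let $\theta=\theta_k$ vary, and call the resulting measure $\nu_\theta$. Then
$$\int\min(K^2,t^2)\,d\nu_\theta^4\ge pt^2/10\qquad\text{for all }\theta\in\Theta.\tag{5}$$

Let $\chi$ be smooth, equal to one on $[-\frac1{25},\frac1{25}]$ and zero outside $[-\frac1{12},\frac1{12}]$. Put
$$h_\theta(u,z)=c\,\chi(z-k/6)\,\big(z-k/6-\theta(u)\big).$$
This function equals $\pm c\tau$ on the two moving sheets and vanishes on the others. In particular $\int h_\theta\,d\nu_\theta=0$. Choose $c$ so that $1\pm h_\theta\in\mathcal H_s^d(L)$, and then choose $\tau/\varepsilon$ so that $\|2h_\theta\|_{\nu_\theta}=\varepsilon$.

#### 6.3.3 Averaging over the moving sheets

Fix a smooth probability density $\pi$ on $\mathbb R^d$ supported in $\Theta$.

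**Lemma 3.** *For a bounded Borel function $\varphi(x,y)$, let $n_\varphi^2=\int_\Theta\iint\varphi^2\,d\nu_\theta^2\,d\theta$. Then*
$$\Big|\int\pi(\theta)\iint\varphi(x,y)h_\theta(x)h_\theta(y)\,d\nu_\theta^2\,d\theta\Big|\le C\tau^2\rho\,n_\varphi,\tag{6}$$
$$\int\pi(\theta)\int\Big(\int\varphi(x,y)h_\theta(y)\,d\nu_\theta(y)\Big)^2d\nu_\theta(x)\,d\theta\le C\tau\rho\,n_\varphi^2.\tag{7}$$

*Proof.* Extend $\varphi$ by zero outside the cube. Only points on the moving sheets contribute to (6). Fix their horizontal coordinates $u\ne u'$, and let
$$H(\theta)=\varphi\big((u,k/6+\theta(u)),\ (u',k/6+\theta(u'))\big).$$
There are affine functions $v$ and $w$ taking the values $(\tau,0)$ and $(0,\tau)$ at $(u,u')$, with coefficients at most $C\tau/|u-u'|$. The value of $\varphi$ at the points on sheets $\sigma,\sigma'$ is $H(\theta+\sigma v+\sigma'w)$. Averaging over the signs and changing variables,
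$$\int\pi(\theta)\,\mathbb E[\sigma\sigma'H(\theta+\sigma v+\sigma'w)]\,d\theta=\int H(\theta)\,\mathbb E[\sigma\sigma'\pi(\theta-\sigma v-\sigma'w)]\,d\theta.$$

The last expectation is a second difference of $\pi$. Its absolute value is at most $C\delta^2$, where $\delta=\min(1,\tau/|u-u'|)$, and it vanishes unless one of the four arguments lies in $\Theta$. Changing variables back, the display is bounded in absolute value by
$$C\delta^2\int_\Theta\mathbb E|H(\theta+\sigma v+\sigma'w)|\,d\theta.$$
Summing over dyadic values of $|u-u'|$ gives $\iint\delta^4d\lambda^2\le C\rho^2$. Integration over $(u,u')$ and the Cauchy–Schwarz inequality now yield (6), the factor $\tau^2$ coming from $h_\theta(x)h_\theta(y)$.

If $d_0\le2$, then $\tau\le\rho$, and (7) follows directly from the Cauchy–Schwarz inequality. Suppose $d_0>2$. Expand the square, using points $x,y,y'$ with horizontal coordinates $u_0,u,u'$. Let $\Delta$ be the distance from $u$ to the line through $u_0$ and $u'$. Some affine function $v$ vanishes on this line, equals $\tau$ at $u$, and has coefficients at most $C\tau/\Delta$.

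Shifting $\theta$ by $\pm v$ moves $y$ and leaves $x$ and $y'$ in place. The preceding argument, with a first difference in the sign of $y$, bounds the left side of (7) by
$$C\tau^2\int_\Theta\iiint\min(1,\tau/\Delta)\,|\varphi(x,y)\varphi(x,y')|\,d\nu_\theta^3\,d\theta.$$
Covering a tube by balls gives $\lambda\{u:\Delta\le r\}\le Cr^{d_0-1}$. Let $\beta=\min(d_0,4)-2$, so that $0<\beta\le2$ and $\beta<d_0-1$. Then
$$\int\min(1,\tau/\Delta)^2\,d\lambda(u)\le\int(\tau/\Delta)^\beta\,d\lambda(u)\le C\tau^\beta.$$
Applying the Cauchy–Schwarz inequality in $(y,y')$ for each $x$, we obtain the bound $C\tau^{2+\beta/2}n_\varphi^2\le C\tau\rho\,n_\varphi^2$. ∎

#### 6.3.4 Reduction to a quadratic form

Fix $\theta$, to be chosen in Section 6.3.5, and drop it from the notation. Draw independent random signs $\ell_i$. Let $W_i=(Z_i,Z_i')$ be $(X_i,Y_i)$ if $\ell_i=1$, and $(Y_i,X_i)$ otherwise. Write $K_{ij}=K(W_i;W_j)$.

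Consider the four kernel values between $W_i$ and $W_j$. Their sum is a function of $W$, and the within-sample values minus the between-sample values equal $K_{ij}\ell_i\ell_j$. The test therefore rejects exactly when
$$\sum_{i<j}K_{ij}\ell_i\ell_j>\vartheta,$$
where $\vartheta$ depends only on $W$ and independent randomness.

Under the null, the $W_i$ are IID from $\nu^2$ and independent of the signs. Under the alternative, the likelihood ratio of $(W_i,\ell_i)$ is
$$1+\ell_i\eta_i-h(Z_i)h(Z_i'),\qquad\text{where }\eta_i=h(Z_i)-h(Z_i').$$
Replace it by $1+\ell_i\eta_i$. The chi-squared divergence between the two laws is $O(\tau^4)$ per index, so the type II error changes by $o(1)$. Now $W$ has the same law under both hypotheses. Under the alternative, the $\ell_i$ are conditionally independent with means $\eta_i=O(\tau)$.

We couple the two hypotheses. Fix an integer $r\ge2$, and assign the indices independently and uniformly to groups $I_1,\dots,I_{r^2}$. Form a set $V\subset I_1$ by retaining each $i\in I_1$ independently with probability $r^2|\eta_i|$, which is at most one for large $m$. Let $\xi_i=\operatorname{sign}(\eta_i)\,\mathbb I\{i\in V\}$, so that
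$$\mathbb E[\xi_i\mid W]=\eta_i,\qquad\mathbb E[\xi_i^2\mid W]\le C\tau.$$
Let $y_i$ be new independent random signs. Under the null take $\ell=y$. Under the alternative take $\ell_i=\xi_i$ on $V$ and $\ell_i=y_i$ elsewhere. Define
$$a=\sum_{\substack{i<j\\ i,j\notin V}}K_{ij}y_iy_j-\vartheta,\qquad q_0=\sum_{\substack{i<j\\ i,j\in V}}K_{ij}y_iy_j,\qquad q_1=\sum_{i<j}K_{ij}\xi_i\xi_j.$$

Negating all the $y_i$ outside $V$ preserves $a,q_0,q_1$ and negates the terms joining $V$ to its complement. Hence
$$R_\varepsilon(\phi_m)\ge\tfrac12\mathbb P(a+q_0>0)+\tfrac12\mathbb P(a+q_1\le0)-o(1).\tag{8}$$

Let $N_l^2=\sum_{i<j;\ i,j\in I_l}K_{ij}^2$. By exchangeability, with probability at least $1-1/r$ there are $r$ groups $l\ne1$ with $N_l\ge N_1$. These groups do not meet $V$. Applying Lemma 2 conditionally on everything but $y$ gives
$$\mathbb P(N_1>0,\ |a|\le N_1/2)\le1/r+Cr^{-1/4}.\tag{9}$$

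We will choose $\theta$ so that, for fixed $r$,
$$\mathbb P(|q_0|>N_1/2)\to0,\qquad\mathbb P(q_1>N_1/2)\to0.\tag{10}$$
Outside the events in (9) and (10), at least one of the two events in (8) occurs. This includes the case $N_1=0$, where $q_0=q_1=0$. Thus
$$\liminf R_\varepsilon(\phi_m)\ge\tfrac12\big(1-1/r-Cr^{-1/4}\big),$$
and the theorem follows on letting $r\to\infty$.

#### 6.3.5 Proof of (10)

Given $W$ and the groups, $\mathbb Eq_0^2\le Cr^4\tau^2N_1^2$. This proves the first claim, for any $\theta$.

Put $N_*=m\sqrt p\,t$. There is $c_r>0$ such that, uniformly in $\theta$,
$$\mathbb P(N_1\ge c_rN_*)\to1.\tag{11}$$
This is trivial if $t=0$. Otherwise, $N_1^2$ dominates the sum over $i<j$ of $\min(K_{ij}^2,t^2)\,\mathbb I\{i,j\in I_1\}$. Each term lies in $[0,t^2]$ and has mean at least $pt^2/(10r^4)$, by (5). The variance of this $U$-statistic divided by its squared mean is at most $Cr^4/(mp)$, which tends to zero by (3).

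Next we truncate. Let $R_i$ be IID from one of the frozen double sheets, independent of everything else. Their law does not depend on $\theta$ and is at most $5\nu$. By the definition of $K$,
$$K_{ij}=K(Z_i,R_i;Z_j,R_j)-K(Z_i,R_i;Z_j',R_j)-K(Z_i',R_i;Z_j,R_j)+K(Z_i',R_i;Z_j',R_j).$$
Let $K^t$ be $K$ clipped to $[-t,t]$, and define $\tilde K_{ij}$ by using $K^t$ in these four terms. By (4),
$$\mathbb P(\tilde K_{12}\ne K_{12})\le Cp,\qquad\mathbb E\tilde K_{12}^2\le Cpt^2.\tag{12}$$
Write $\tilde q=\sum_{i<j}\tilde K_{ij}\xi_i\xi_j$.

*The truncation error.* Let $M$ count the pairs with $\tilde K_{ij}\ne K_{ij}$, and let $\tilde N^2=\sum_{i<j}\tilde K_{ij}^2$. Conditionally on $W$, $R$ and the groups,
$$\mathbb E|q_1-\tilde q|\le Cr^4\tau^2\sum_{i<j;\ i,j\in I_1}|K_{ij}-\tilde K_{ij}|\le Cr^4\tau^2\sqrt M\,(N_1+\tilde N).$$
By (3) and (12), $\tau^4\,\mathbb EM\to0$ and $\mathbb E\tilde N^2\le CN_*^2$. Together with (11) and Markov's inequality, this gives $\mathbb P(|q_1-\tilde q|>N_1/4)\to0$, uniformly in $\theta$. If $t=0$, then $\tilde q=0$ and we are done.

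*The truncated form.* Suppose $t>0$, and let $\varphi(x,y)=K^t(x,R_1;y,R_2)$. By (4), $\mathbb En_\varphi^2\le Cpt^2$. Since $\int h\,d\nu=0$,
$$\mathbb E\tilde q=4\binom m2\,\mathbb E\iint\varphi(x,y)h(x)h(y)\,d\nu^2.$$
For the same reason,
$$\mathbb E[\tilde K_{12}\xi_2\mid W_1,R_1]=2\,\mathbb E_{R_2}\int\big[\varphi(Z_1,y)-\varphi(Z_1',y)\big]h(y)\,d\nu(y).$$
The triples $(W_i,R_i,\xi_i)$ are IID, so the variance formula for $U$-statistics and Jensen's inequality give
$$\operatorname{Var}\tilde q\le Cm^2\tau^2pt^2+Cm^3\tau\,\mathbb E\int\Big(\int\varphi(x,y)h(y)\,d\nu(y)\Big)^2d\nu(x).$$

Let $e(\theta)=\mathbb E\tilde q/N_*$ and $v(\theta)=\operatorname{Var}\tilde q/N_*^2$, and put $\zeta=\tau^2+m\tau^2\rho$, which tends to zero. Applying Lemma 3 for each value of $(R_1,R_2)$ yields
$$\int e\,\pi\,d\theta\le C\zeta,\qquad\int v\,\pi\,d\theta\le C\zeta.$$
We can therefore choose $\theta\in\Theta$ with $e+\zeta^{-1/2}v\le C\sqrt\zeta$. For any fixed $\gamma>0$ and large $m$, Chebyshev's inequality gives
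$$\mathbb P(\tilde q>\gamma N_*)\le\frac v{(\gamma/2+\zeta^{-1/2}v)^2}\le\frac{\sqrt\zeta}{2\gamma}\to0.$$
Taking $\gamma=c_r/4$ and using (11) completes the proof of (10), and of Theorem 2. ∎

### 6.4 Proof of Theorem 3

The lower bounds are Theorem 2 and Proposition 1. The upper bound for $d_0<4$ is in Theorem 1.

For the other cases, write $\mu=(F+G)/2\le L\nu$. Let $\|\psi\|$ be the norm of $\psi$ in $L^2(\mu^2)$, and let $D(\psi)=\iint\psi(x,y)h(x)h(y)\,d\nu^2$. The following variance calculation is standard.

**Lemma 4.** *Let $\psi$ be bounded and positive semidefinite, with $\|\psi\|\le v$. The test $\{T_\psi>D_0/2\}$ errs with probability at most $Cv/(mD_0)$, both when $F=G$ and when $D(\psi)\ge D_0$.*

*Proof.* We have $\mathbb ET_\psi=D(\psi)$. The degenerate terms in Hoeffding's decomposition have variance at most $Cv^2/m^2$. The linear terms have variance at most $Cm^{-1}\int w^2d\mu$, where $w(x)=\int\psi(x,y)\,d(F-G)(y)$. The integral operator of $\psi$ on $L^2(\mu)$ is positive and has norm at most $v$, so $\int w^2d\mu\le vD(\psi)$. Apply Chebyshev's inequality. ∎

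For a bin $Q$ of side $2^{-j}$ and center $x_Q$, let $b_Q(x)$ be the vector with entries $(2^j(x-x_Q))^\alpha\,\mathbb I_Q(x)$, for $|\alpha|\le\lfloor s\rfloor$. Summing over bins of that side, define
$$\psi_j(x,y)=\sum_Q\langle b_Q(x),b_Q(y)\rangle.$$
This kernel is bounded by $C$ and vanishes unless $x$ and $y$ share a bin. Hence $\|\psi_j\|\le C2^{-jd_0/2}$.

Let $h_j$ equal, on each such bin, the Taylor polynomial of $h$ at the center, and set $h_{-1}=0$. Then $\|h-h_j\|_\infty\le C2^{-js}$. Choose $J$, with $2^{-J}\asymp\varepsilon^{1/s}$, so that this bound is at most $\varepsilon/2$ for $j\ge J$. Under the alternative,
$$\int h_jh\,d\nu\ge\tfrac12\|h\|_\nu^2,\qquad\|h_j\|_\nu\le\tfrac32\|h\|_\nu,\qquad j\ge J.\tag{13}$$

Put
$$a_j=2^{j(d_0/4-s)},\qquad\bar a=\sum_{j=0}^Ja_j,\qquad\Psi=\sum_{j=0}^Ja_j2^{jd_0/2}\psi_j.$$
For a Borel set $E$, write $\psi^E=\psi\,\mathbb I_{E\times E}$. The coefficients of $h_j-h_{j-1}$ in the features $b_Q$ are $O(2^{-js})$, and only $O(2^{jd_0})$ bins meet $S$. Two applications of the Cauchy–Schwarz inequality give
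$$\Big(\int_Eh_Jh\,d\nu\Big)^2\le C\Big(\sum_{j=0}^J2^{-js+jd_0/2}D(\psi_j^E)^{1/2}\Big)^2\le C\bar a\,D(\Psi^E).\tag{14}$$

Taking $E=[0,1]^d$, we get $D(\Psi)\ge c\varepsilon^4/\bar a$, while $\|\Psi\|\le C\bar a$. By Lemma 4 the risk is at most $C\bar a^2/(m\varepsilon^4)$. The sum $\bar a$ is of order $1$ if $d_0<4s$, of order $\log(1/\varepsilon)$ if $d_0=4s$, and of order $\varepsilon^{1-d_0/(4s)}$ if $d_0>4s$. This proves the claims for $d_0>4$.

Finally let $d_0=4$. Take $\psi=\sum_{j=J}^{J'}4^j\psi_j$, where $J'$ is the integer part of $\log_2(1/\varepsilon)$. Since $s>1$, we have $J'-J\asymp\log(1/\varepsilon)$.

On a bin $Q$ meeting $S$, the nonconstant coefficients of $h_j$ are $O(2^{-j})$. For the constant coefficient, regularity and the Lipschitz property give
$$h(x_Q)^2\le C2^{4j}\int_{B(x_Q,\,2\sqrt d\,2^{-j})}h^2d\nu+C4^{-j}.$$
The squared coefficients on these bins therefore sum to at most $C2^{4j}(\|h\|_\nu^2+4^{-j})$. By (13), for $J\le j\le J'$,
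$$4^jD(\psi_j)\ge c\,\frac{4^{-j}\|h\|_\nu^4}{\|h\|_\nu^2+4^{-j}}\ge c\,\varepsilon^4.$$
Thus $D(\psi)\ge c\varepsilon^4\log(1/\varepsilon)$.

Moreover $\int|\psi_j\psi_l|\,d\mu^2\le C2^{-4\max(j,l)}$, so that $\|\psi\|^2\le C\sum_{j,l}4^{-|j-l|}\le C\log(1/\varepsilon)$. Lemma 4 bounds the risk by $C/(m\varepsilon^4\sqrt{\log(1/\varepsilon)})$, as required. ∎

### 6.5 Proof of Theorem 4

The lower bound is Proposition 1. For the upper bound we keep the notation of Section 6.4. The bounds (13) and (14) hold for every $s>0$ and $d_0\le d$, and $\bar a\le C$ because $d_0<4s$.

Let $n$ be the integer part of $m/2$, and let $B=2^{Jd_0}$. The condition $\varepsilon\gg m^{-2s/(4s+d_0)}$ says that $\Lambda=n\varepsilon^2/\sqrt B\to\infty$.

For $i\le n$, choose $Z_i$ from $\{X_i,Y_i\}$ by a fair coin. The $Z_i$ are IID from $\mu$. Let $b(x)$ be the concatenation of the vectors $b_Q(x)$ over bins of side $2^{-J}$, and set
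$$\Sigma=\sum_{i\le n}b(Z_i)b(Z_i)^\top,\qquad E=\{x:b(x)b(x)^\top\preceq\Sigma\}.$$
Thus $x\in E$ exactly when $b(x)$ is in the range of $\Sigma$ and $b(x)^\top\Sigma^+b(x)\le1$, where $\Sigma^+$ is the pseudoinverse. The learned kernel is
$$\hat\psi(x,y)=n\,b(x)^\top\Sigma^+b(y)\,\mathbb I_{E\times E}(x,y)+nB^{-1/2}\,\Psi^{E^c}(x,y).\tag{15}$$
Both terms are bounded and positive semidefinite.

**Lemma 5.** *Under either hypothesis, $\mathbb E\|\hat\psi\|^2\le CB$.*

*Proof.* Draw two more points $Z_{n+1},Z_{n+2}$ from $\mu$. Let $H$ be the orthogonal projection in $\mathbb R^{n+2}$ onto the column space of the matrix with rows $b(Z_i)^\top$. Its rank is at most $CB$, so exchangeability gives $\mathbb EH_{n+1,n+2}^2\le CB/n^2$.

Suppose both new points lie in $E$. Let $M$ be the $2\times2$ matrix with entries $b(Z_{n+i})^\top\Sigma^+b(Z_{n+j})$. By the Woodbury identity on the range of $\Sigma$, the last $2\times2$ block of $H$ is $I-(I+M)^{-1}$. Hence
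$$|M_{12}|=\det(I+M)\,|H_{n+1,n+2}|\le4|H_{n+1,n+2}|.$$
This bounds the first term of (15).

For the second term, we claim that each bin $Q$ of side $2^{-J}$ satisfies
$$\mathbb E\,\mu(Q\setminus E)^2\le C/n^2.\tag{16}$$
Among the $n+2$ points, call a pair exceptional if both of its points lie in $Q$ and outside the set $E$ computed from the other $n$ points. The left side of (16) is the probability that a given pair is exceptional.

The leverage of a point $Z_i\in Q$ is
$$H_{ii}=\sup_P\frac{P(Z_i)^2}{\sum_{l:\,Z_l\in Q}P(Z_l)^2},$$
where $P$ ranges over polynomials of degree at most $\lfloor s\rfloor$. The leverages in $Q$ sum to at most the dimension $n_s$ of this space.

If $\{i,j\}$ is exceptional, some $P$ satisfies $P(Z_i)^2>\sum_{l\ne i,j;\ Z_l\in Q}P(Z_l)^2$. One of the two points then has leverage above $1/3$, which leaves at most $3n_s$ choices for it. After it is deleted, the other has leverage above $1/2$ in the remaining sample, which leaves at most $2n_s$ choices. There are thus at most $6n_s^2$ exceptional pairs, and exchangeability gives (16).

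By (16), Minkowski's inequality and the bin counts of Section 2,
$$\mathbb E\|\psi_j^{E^c}\|^2\le C2^{jd_0}\big(2^{(J-j)d_0}/n\big)^2=CB^22^{-jd_0}/n^2.$$
Consequently $(\mathbb E\|\Psi^{E^c}\|^2)^{1/2}\le C\bar aB/n$, which bounds the second term of (15). ∎

Under the alternative, (13) shows that at least one of $\int_Eh_Jh\,d\nu$ and $\int_{E^c}h_Jh\,d\nu$ is at least $\|h\|_\nu^2/4$. If the second is, then (14) gives
$$D(\hat\psi)\ge c\,nB^{-1/2}\varepsilon^4=c\Lambda\varepsilon^2.$$
If the first is, note that $\int_Eb\,h\,d\nu$ lies in the range of $\Sigma$ and that $h_J$ is a linear function of $b$. The Cauchy–Schwarz inequality gives
$$D(\hat\psi)\ge\frac{\big(\int_Eh_Jh\,d\nu\big)^2}{n^{-1}\sum_{i\le n}h_J(Z_i)^2}.$$
By (13), the denominator has mean at most $C\|h\|_\nu^2$.

Let $\omega=\Lambda^{2/5}$. By Lemma 5 and Markov's inequality, with probability at least $1-C/\omega$ we have $\|\hat\psi\|\le\sqrt{\omega B}$ and, under the alternative, $D(\hat\psi)\ge D_0:=c\varepsilon^2/\omega$. Conditionally on the first half of the data, apply Lemma 4 to the second half. The risk is at most
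$$C/\omega+C\omega^{3/2}/\Lambda\le C\Lambda^{-2/5}\to0.\qquad∎$$
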